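# Fault-Tolerant Private Aggregation Beyond Sums: The Critical Failure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the aggregation model of Chan, Shi and Song, users receive correlated keys and send one message each to an untrusted aggregator, which must answer even if some messages never arrive. Grining, Klonowski and Syga examined the accuracy of sums in this model and asked about other statistics, naming the minimum and the median.

We determine, up to a constant factor, how many failures these two statistics tolerate. With $n$ users, $N$ possible values and $(\varepsilon,\delta)$-differential privacy, where $\varepsilon\le1$ and $\delta\le 1/(2n)$, the critical failure rate is
$$\Theta\!\left(\frac{\varepsilon}{\log^*N-\log^*n}\right),$$
subject to size conditions on $n$ and $N$. Without failures, $\tilde O(\log^*N)$ users suffice. At a small constant failure rate $\gamma$, the number needed is the $\Theta(\varepsilon/\gamma)$-fold iterated logarithm of $N$. The lower bound allows any trusted setup and any cryptographic assumption.

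We also find two exact thresholds. A value of frequency $p$ can be discovered by a number of users independent of $N$ if and only if $(1-\gamma)(1+p(e^\varepsilon-1))>1$. For $\gamma\ge1-e^{-\varepsilon}$, and for no smaller rate, every protocol with $\delta\ll1/n$ can be simulated under *pure* differential privacy from polynomially many samples.

**Keywords:** data aggregation, differential privacy, fault tolerance, median, lower bounds

## 1 Introduction

Shi et al. [18] showed that correlated keys let an untrusted aggregator learn a noisy sum from a single message per user. Their protocol breaks if one message is missing. The Binary Protocol of Chan et al. [8] survives missing messages, at a cost in accuracy.

Grining et al. [13] computed this cost under random failures and found it large for networks of realistic size. They obtained better accuracy by letting users communicate locally, and they argued that $\delta$ should be well below $1/n$. They left open how to aggregate statistics such as the minimum and the median, and what trade-offs between privacy, communication and accuracy are possible.

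Their analysis concerns one protocol, so it does not tell us whether fault tolerance is itself expensive. If nobody fails, one message per user can emulate any trusted curator (Fact 2 below). One might hope that better cryptography would preserve this power when a small fraction of the users fail.

We show that it cannot. For the median, as long as $\delta\le1/(2n)$, no fixed tower of exponentials in the curator's sample size bounds the number of users needed at a constant failure rate. We then give a protocol that meets our bound.

### 1.1 Our Contribution and Organization of the Paper

Sect. 2 contains notation and tools, and Sect. 3 describes the model. We prove the lower bounds in Sect. 4 and give matching protocols in Sect. 5. Sect. 6 discusses earlier work and Sect. 7 concludes. Longer proofs are in the Appendix.

Suppose each user fails with probability $\gamma$, and $\delta\le1/(2n)$. Our results are as follows.

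- **A lower bound for the median and the minimum.** Any protocol that merely outputs a point between the smallest and the largest input needs
$$n\ \ge\ \tfrac12\log^{(H)}N-\log H-3,\qquad H=\left\lceil (e^\varepsilon-1)\frac{1-\gamma}{\gamma}\right\rceil$$
users (Theorem 1). To our knowledge, the best earlier bound in this model was the $\Omega(\log^*N)$ that already holds for a trusted curator [7].
- **A matching protocol.** Approximate quantiles can be computed with an $\Omega(\varepsilon/\gamma)$-fold iterated logarithm of $N$ users, even for negligible $\delta$ (Theorem 5). This determines the critical failure rate (Corollary 1).
- **Exact thresholds.** We find the exact critical rate for discovering frequent values (Theorems 2 and 4). We also find the exact rate from which approximate privacy solves nothing that a pure-private curator cannot solve with polynomial overhead (Theorem 3).

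Our protocols establish what is possible and are not computationally efficient. The quantile protocol protects users against the aggregator alone. This is also the only adversary that the lower bounds use.

## 2 Definitions and Tools

We write $[N]=\{0,\dots,N-1\}$ and $\log x=\max(1,\log_2x)$. The $j$-fold iterate of $\log$ is $\log^{(j)}$, and $\log^*x$ is the least $j$ with $\log^{(j)}x=1$. The length of the longest common prefix of two strings is $\mathrm{lcp}(z,z')$. Total variation distance is $d_{TV}$. All input and output sets are finite. Throughout,
$$\lambda=e^\varepsilon-1 .$$

**Definition 1.** A randomized map $M$ on $X^n$ is *$(\varepsilon,\delta)$-private* if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all events $E$ and all $x,x'$ that differ in one position. Privacy is *pure* if $\delta=0$.

**Fact 1.** Let $\beta:X\to[0,1]$ satisfy $\max\beta\le e^\varepsilon\min\beta+\delta$. If $d_{TV}(P,Q)\le p$, then
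$$\mathbb E_Q\beta\le(1+p\lambda)\,\mathbb E_P\beta+p\delta .$$

Indeed, $\mathbb E_Q\beta-\mathbb E_P\beta\le p(\max\beta-\min\beta)\le p(\lambda\min\beta+\delta)$.

**Fact 2** (Private simultaneous messages [12,14]). For every function $f(x_1,\dots,x_s)$ on finite sets, $s$ parties sharing a random string can send one message each to a referee who does not know the string, with the following guarantee. The messages determine $f(x_1,\dots,x_s)$, and their joint distribution depends on the inputs only through this value.

We also use the inequalities of Hoeffding, Efron–Stein and Dvoretzky–Kiefer–Wolfowitz.

## 3 One-Round Protocols – Description

A trusted dealer draws keys $(k_0,k_1,\dots,k_n)$ from any joint distribution. The keys include all coins used later. User $i$ computes one message from $k_i$ and its input $x_i$. The aggregator holds $k_0$, receives the messages of a set $S$ of users, and outputs an answer.

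The protocol is *$(\varepsilon,\delta)$-private* if $k_0$ together with all $n$ messages is an $(\varepsilon,\delta)$-private function of $x$. As in [8], privacy must hold even when nobody fails.

A *task* specifies the acceptable answers for each distribution $Q$ of inputs. Let $0<\gamma<1$. The set $W$ of working users contains each user independently with probability $1-\gamma$, independently of keys and inputs. A protocol *solves the task at rate $\gamma$* if, for every $Q$ and $x\sim Q^n$, its answer from the messages of $W$ is acceptable with probability at least $2/3$.

We consider three tasks on $[N]$.

- **Interior point.** Output $\theta$ with $\min\operatorname{supp}Q\le\theta\le\max\operatorname{supp}Q$.
- **Quantile**, with parameter $a\in[0,3/4]$. Output $\theta$ with $Q(x\le\theta)>a$ and $Q(x<\theta)<a+1/4$. The approximate minimum is $a=0$ and the approximate median is $a=3/8$. Every acceptable answer is an interior point.
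- **Frequent values**, with parameter $p\in(0,1]$. Output at most $n$ values that include every $\theta$ with $Q(\theta)\ge p$.

The lower bounds use only one feature of the model: an aggregator holding all messages can discard any of them before decoding.

**Definition 2.** A *scheme* is a random family $F=(F_S)_{S\subseteq\{1,\dots,n\}}$ of functions of $x$, where $F_S$ depends only on $(x_i)_{i\in S}$. Its *table* on $x$ is $(F_S(x))_S$. The scheme is $(\varepsilon,\delta)$-private if its table is. We write $\mathrm{Out}(Q)$ for the law of $F_W(x)$ when $x\sim Q^n$.

A private protocol gives a private scheme: let $F_S(x)$ be the answer decoded from the messages of $S$.

This also covers the computational privacy used in [8,13]. Fix $n$ and the input and output sets, and let the security parameter grow. The table is then efficiently computable and lies in a fixed finite set, so every event about it is an efficient test. Hence it is $(\varepsilon,\delta+o(1))$-private in the sense of Definition 1.

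## 4 Analysis of One-Round Protocols – The Limits of Fault Tolerance

### 4.1 Hiding a Change of Data Behind Failures

Suppose a fraction $p$ of the inputs changes. Group privacy multiplies $\delta$ by about $e^{\varepsilon pn}$, which makes it useless. The next lemma shows that failures absorb this factor.

**Lemma 1.** *Let $F$ be an $(\varepsilon,\delta)$-private scheme. Suppose $d_{TV}(P,Q)\le p$ and $(1-\gamma)(1+p\lambda)\le1$. Then, for every set $E$ of answers,*
$$\Pr_{x\sim Q^n}[F_W(x)\in E]\ \le\ \Pr_{x\sim P^n}[\,F_S(x)\in E\text{ for some }S\,]+np\delta .$$

*Proof.* For $0\le i\le n$, draw $x_1,\dots,x_i$ from $P$ and the other inputs from $Q$. Let $a_i$ be the probability that $F_S(x)\in E$ for some $S\subseteq W\cup\{1,\dots,i\}$. The left side is at most $a_0$, and the probability on the right is $a_n$. It suffices to show $a_{i-1}\le a_i+p\delta$.

Condition on all inputs except $x_i$ and on $W\setminus\{i\}$. Put $U=(W\cup\{1,\dots,i-1\})\setminus\{i\}$ and define two events:

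- $A$: some $S\subseteq U$ has $F_S(x)\in E$;
- $B$: $A$ fails, but some $S\subseteq U\cup\{i\}$ has $F_S(x)\in E$.

The probability of $A$ does not depend on $x_i$. Let $\beta(x_i)$ be the probability of $B$. The conditional values of $a_{i-1}$ and $a_i$ are
$$\Pr[A]+(1-\gamma)\,\mathbb E_Q\beta\qquad\text{and}\qquad\Pr[A]+\mathbb E_P\beta .$$
Since $B$ is an event about the table, $\max\beta\le e^\varepsilon\min\beta+\delta$. Fact 1 gives $(1-\gamma)\mathbb E_Q\beta\le\mathbb E_P\beta+p\delta$. ∎

The table under $P$ has only $2^n$ entries, yet it must anticipate the answers under every nearby $Q$.

### 4.2 The Median and the Minimum

**Theorem 1.** *Let $\varepsilon>0$, $\delta\le1/(2n)$ and $H=\lceil\lambda(1-\gamma)/\gamma\rceil$. If an $(\varepsilon,\delta)$-private protocol with $n$ users solves the interior point task on $[N]$ at rate $\gamma$, then*
$$n\ \ge\ \tfrac12\log^{(H)}N-\log H-3 .$$

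We use the prefix embedding of Bun et al. [7]. Their induction removes one user at each step. Ours keeps all users and reduces $\lambda$ by $\gamma/(1-\gamma)$, so its length does not depend on $n$.

*Proof.* Put $g=\gamma/(1-\gamma)$, $b=2^{n+3}H$, $t_1=b$ and $t_{h+1}=b^{t_h}$. Keeping $n,\gamma,b$ fixed, we prove the following for all $\varepsilon,\delta$ by induction on $h$.

> For every $(\varepsilon,\delta)$-private scheme on $[t_h]$ with $\lambda\le hg$, there is a $Q$ for which $F_W(x)$ is an interior point with probability at most $h2^n/b+n\delta$.

Answers outside $[t_h]$ are never interior, so we may replace them by $0$.

*Base case.* Apply Lemma 1 with $p=1$, with $P$ and $Q$ the point masses at $0$ and $\theta$, and with $E=\{\theta\}$. A uniform $\theta\in[b]$ occurs in the table under $P$ with probability at most $2^n/b$. Hence some $\theta$ satisfies the claim.

*Inductive step.* Let $h\ge2$, $p=1/h$ and $t=t_{h-1}$. Identify $[t_h]$ with the strings $[b]^t$ in lexicographic order. For $y\in[b]^t$ and $v\in[t]$, let $y|_v$ consist of the first $v$ digits of $y$ followed by zeros.

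Define a scheme $F'$ on $[t]$ as follows. Draw $y$ uniformly. Independently for each user, put $\tilde x_i=y$ with probability $p$, and $\tilde x_i=y|_{x_i}$ otherwise. Set
$$F'_S(x)=\mathrm{lcp}\big(F_S(\tilde x),\,y\big).$$

For fixed $y$, changing $x_i$ moves the law of $\tilde x_i$ by at most $1-p$ in total variation. By Fact 1, $F'$ is private with parameters
$$\lambda'=(1-p)\lambda\le(h-1)g,\qquad\delta'=(1-p)\delta .$$
So there is a distribution $Q'$ on which $F'$ succeeds with probability at most $(h-1)2^n/b+n(1-p)\delta$. Let $v_0$ and $v_1$ be the smallest and largest points of its support.

Let $P_y$ be the law of $y|_v$ for $v\sim Q'$. Let $Q_y$ be the mixture of $P_y$, with weight $1-p$, and the point mass at $y$. If $x\sim(Q')^n$, then $\tilde x\sim Q_y^n$ given $y$. Write $z=F_W(\tilde x)$.

All points in the support of $Q_y$ begin with $y_1\dots y_{v_0}$, and so does every interior point. Thus, if $z$ is interior for $Q_y$, either $F'$ succeeds or $z_{v_1+1}=y_{v_1+1}$.

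We bound the second event by Lemma 1, which applies because $d_{TV}(P_y,Q_y)\le p$ and $(1-\gamma)(1+p\lambda)\le(1-\gamma)(1+g)=1$. The table under $P_y$ is independent of the digit $y_{v_1+1}$. Averaging over $y$ gives
$$\Pr[z_{v_1+1}=y_{v_1+1}]\le2^n/b+np\delta .$$
So $z$ is interior for $Q_y$ with probability at most $h2^n/b+n\delta$ on average over $y$. Some $Q_y$ therefore proves the claim.

For $h=H$ the bound is at most $1/8+1/2<2/3$, so $N<t_H$. Since $2\log b\le t_h$, we have $t_{h+1}^2\le2^{t_h^2}$. Hence $\log^{(H)}N\le\log(b^2)\le2(n+3+\log H)$. ∎

A condition such as $\delta\le1/(2n)$ is necessary. If $n\delta(1-\gamma)$ is a large constant, each user can simply publish its input with probability $\delta$.

### 4.3 Some Other Consequences

Define
$$\gamma_p=\frac{p\lambda}{1+p\lambda},\qquad\text{so that}\quad\gamma_1=1-e^{-\varepsilon}.$$

**Theorem 2.** *Let $\gamma\ge\gamma_p$ and $\delta\le1/(2n)$. If an $(\varepsilon,\delta)$-private protocol solves the frequent values task with parameter $p$ at rate $\gamma$, then $N\le6n2^n$.*

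*Proof.* Let $P$ be the point mass at $0$, and let $Q_\theta$ move mass $p$ from $0$ to $\theta$. The table under $P$ mentions at most $n2^n$ values. Apply Lemma 1 to the set of answers containing $\theta$, and average over $\theta\in[N]$. This gives $2/3\le n2^n/N+1/2$. ∎

At rate $\gamma_1$, Lemma 1 applies to all pairs of distributions. This has a consequence for every task.

**Theorem 3.** *Let $\gamma\ge1-e^{-\varepsilon}$, and consider any $(\varepsilon,\delta)$-private protocol with $n$ users. For all $\eta,\varepsilon'\in(0,1)$, a trusted curator has an $(\varepsilon',0)$-private algorithm that takes*
$$O\!\left(\Big(n+\frac{\lambda^2n^2}{\eta^2}\Big)\frac{n+\log(1/\eta)}{\varepsilon'}\right)$$
*samples from an unknown $Q$ and whose output law is within $9\eta+17\sqrt{n\delta}$ of $\mathrm{Out}(Q)$ in total variation.*

The proof is in Appendix A.

## 5 Aggregation Protocols Meeting the Bounds

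We prove the following two theorems for $0<\delta<1/2$.

**Theorem 4.** *If $\gamma<\gamma_p$, an $(\varepsilon,\delta)$-private protocol solves the frequent values task at rate $\gamma$ with $O_{\varepsilon,\gamma,p}(\log(1/\delta))$ users, for every $N$.*

**Theorem 5.** *There is an absolute constant $C$ with the following property. If $\varepsilon\le1$, $L\ge2$ is an integer, and*
$$\gamma\le\frac{\varepsilon}{CL},\qquad n\ge L^{CL}\,(\log^{(L)}N)^2\,\varepsilon^{-3}\log(1/\delta),$$
*then every quantile task on $[N]$ is solved at rate $\gamma$ by an $(\varepsilon,\delta)$-private protocol with $n$ users.*

A natural attempt is to run a curator's algorithm in each of many blocks. On large domains such a block needs $\Omega(\log(1/\delta))$ members, so for negligible $\delta$ and constant $\gamma$ no block is likely to survive. Our blocks have only $O(L)$ members. Each proposes a value, and a proposal is disclosed when many blocks agree on it.

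### 5.1 Building Blocks

**The Disclosure Protocol.** There are $m$ reporters, holding values $v_i\in[N]\cup\{\bot\}$. The parameters are $\xi>0$, $\tau\ge q_0+\xi$, and $0<q_0<q_1<1$ with
$$\frac{q_1(1-q_0)}{q_0(1-q_1)}=e^\varepsilon .$$

- *Setup.* For each $\theta\in[N]$, reporter $i$ receives independent bits $u^0_{i\theta}$ and $u^1_{i\theta}$ with means $q_0$ and $q_1$. A value $\theta$ is *barred* if $\sum_iu^0_{i\theta}\ge\tau m$. The aggregator receives the set of barred values.
- *Reporter $i$.* For each $\theta$, send $u^1_{i\theta}$ if $v_i=\theta$, and $u^0_{i\theta}$ otherwise.
- *Aggregator.* Output every unbarred $\theta$ for which at least $\tau m$ ones arrived.

**Lemma 2.** *The Disclosure Protocol outputs only values held by some reporter. It is $(\varepsilon,\,2(1+e^\varepsilon)e^{-2\xi^2m})$-private for each reporter, even if all other reporters give their keys to the aggregator.*

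*Suppose further that the $v_i$ are independent with law $\nu$, and that reporters fail independently with probability $\gamma'$. Put $q(\theta)=q_0+\nu(\theta)(q_1-q_0)$. Then:*

1. *A value with $(1-\gamma')q(\theta)\ge\tau+\xi$ is output except with probability $2e^{-2\xi^2m}$.*
2. *If $m\ge2/\xi$, the probability that any value with $q(\theta)\le\tau-\xi$ is output is at most $me^{-\xi^2m/2}$.*

The proof is in Appendix B.

*Proof of Theorem 4.* Make each user a reporter. As $q_0\to0$, we have $q_1/q_0\to e^\varepsilon$. Since $(1-\gamma)(1+p\lambda)>1$, a small enough $q_0$ gives
$$2\xi:=(1-\gamma)\big(q_0+p(q_1-q_0)\big)-q_0>0 .$$
Take $\tau=q_0+\xi$, and apply Lemma 2 to the at most $1/p$ frequent values. ∎

**Candidate lists.** Independent blocks must propose the *same* value, although they may have no input in common. The next lemma makes this possible with $O(L)$ samples per block. This linear dependence on $L$ is what matches Theorem 1.

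**Lemma 3.** *For all $L\ge1$ and $N\ge2$ there is an inclusion-monotone map $\Lambda$ from subsets of $[N]$ to subsets of $[N]$ with two properties.*

1. *If $|Z|\le s$, where $s\ge1$, then $|\Lambda(Z)|\le(4s)^L(\log^{(L)}N+5)$.*
2. *Every distribution $\mu$ on $[N]$ has an interior point $\theta^*$ such that $\Pr[\theta^*\in\Lambda(Z)]\ge0.9$, where $Z$ consists of a $\mathrm{Poisson}(8000L)$ number of independent draws from $\mu$.*

The proof is in Appendix C.

### 5.2 Protocol Description

Fix the quantile parameter $a$. For a large absolute constant $C_0$, put
$$s=200000L,\qquad K=\big\lceil10^4(4s)^L(\log^{(L)}N+5)\big\rceil,\qquad m=\Big\lceil C_0\,\varepsilon^{-2}\ln\frac{K}{\varepsilon\delta}\Big\rceil .$$
Let $q_0=1/(1+e^{\varepsilon/2})$ and $q_1=1-q_0$. Then $\Delta:=q_1-q_0=\tanh(\varepsilon/4)\ge\varepsilon/5$. Set $\tau=q_0+\Delta/4$ and $\xi=\Delta/5$.

**Setup**

- Form $K$ groups, each of $m$ blocks of $s$ users. Any remaining users are idle.
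- Publish a uniformly random function $\phi:[N]\to[K]$.
- Set up an independent Disclosure Protocol in each group, with its blocks as reporters.
- Give the members of each block the shared string of Fact 2.

**Algorithm for a block in group $c$**

Let $Z$ be the set of the block's inputs, and let $\hat Q$ be the empirical distribution of its $s$ inputs. Call $\theta$ *plausible* if
$$\hat Q(x\le\theta)\ge a+\tfrac1{16}\quad\text{and}\quad\hat Q(x<\theta)\le a+\tfrac3{16}.$$

- If exactly one plausible $\theta\in\Lambda(Z)$ has $\phi(\theta)=c$, it is the block's value. Otherwise the value is $\bot$.
- Using Fact 2, the members send messages that reveal only the block's report in the Disclosure Protocol. The block's secret bits count as part of its first member's input. No member needs to learn the value.

**Final aggregation**

- Ignore each block with a missing message, and decode the other reports.
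- Finish the Disclosure Protocol in every group. Output any disclosed value, or $0$ if there is none.

### 5.3 Comparison and Analysis

*Size.* The protocol uses $Kms=O(sK^2\varepsilon^{-3}\log(1/\delta))$ users, which is within the bound of Theorem 5.

*Privacy protection.* Fix $\phi$. By Fact 2, the aggregator's view can be generated from the barred sets and the blocks' reports. Changing one input changes the value of at most one reporter, in one group. Lemma 2 and the choice of $m$ give $(\varepsilon,\delta)$-privacy.

*Accuracy.* Write each input as $\psi(U)$, where $\psi$ is the quantile function of $Q$ and $U$ is uniform on $(0,1)$. Let $\mu$ be the law of $\psi(U)$ given $a+3/32<U<a+5/32$. Let $\theta^*$ be the point that Lemma 3 provides for $\mu$. Then
$$Q(x\le\theta^*)\ge a+\tfrac3{32},\qquad Q(x<\theta^*)\le a+\tfrac5{32}.$$

Three observations apply to each block.

- The block contains $\mathrm{Bin}(s,1/16)$ independent draws from $\mu$. By Chebyshev's inequality, this number exceeds an independent $\mathrm{Poisson}(8000L)$ variable with probability at least $0.99$. As $\Lambda$ is monotone, $\Pr[\theta^*\in\Lambda(Z)]\ge0.89$.
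- By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.99$ the distribution functions of $\hat Q$ and $Q$ differ by at most $1/32$. In that case $\theta^*$ is plausible and every plausible point is acceptable.
- Over $Z$ and $\phi$, another member of $\Lambda(Z)$ has hash value $\phi(\theta^*)$ with probability at most $10^{-4}$. So, for at least $99\%$ of the functions $\phi$, this has probability at most $0.01$ over $Z$.

Fix such a $\phi$. Within each group, the blocks' values are independent and identically distributed. In group $\phi(\theta^*)$, the value $\theta^*$ has probability at least $0.8$. In every group, each unacceptable value has probability at most $0.01$.

A block fails with probability $\gamma'\le s\gamma\le\varepsilon/20\le\Delta/4$, provided $C$ is large. Therefore
$$(1-\gamma')(q_0+0.8\Delta)\ge q_0+0.55\Delta\ge\tau+\xi,\qquad q_0+0.01\Delta\le\tau-\xi .$$
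By Lemma 2, except with probability $2e^{-2\xi^2m}+Kme^{-\xi^2m/2}\le0.01$, the value $\theta^*$ is disclosed and no unacceptable value is. The protocol succeeds with probability at least $0.98$. This proves Theorem 5. ∎

*Comparison with the lower bound.*

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1$ and $0<\delta\le1/(2n)$, and suppose*
$$L:=\log^*N-\log^*n\ge C,\qquad n\ge L^{CL}\big(\varepsilon^{-1}\log(1/\delta)\big)^C .$$
*Then every quantile task, including the minimum and the median, has an $(\varepsilon,\delta)$-private protocol with $n$ users if $\gamma\le\varepsilon/(CL)$, and has none if $\gamma\ge4\varepsilon/L$.*

*Proof.* We have $\log^{(L+1)}N<n$, so $\log^{(L+2)}N\le\log n$. Theorem 5 with parameter $L+2$ gives the protocol.

If $\gamma\ge4\varepsilon/L$, then $H\le L/2+1\le n$, because $\lambda\le2\varepsilon$. A protocol would give $\log^{(H)}N=O(n)$ by Theorem 1. Hence $L\le H+O(1)\le L/2+O(1)$, which is false for large $C$. ∎

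The same theorems give the number of users at a fixed rate. Fix $\varepsilon\le1$ and $\gamma$ below a small constant times $\varepsilon$, and let $2^{-\sqrt n}\le\delta(n)\le1/(2n)$. For large $N$, the least sufficient $n$ lies between $\log^{(H+1)}N$ and $\log^{(L-1)}N$, where $L=\lfloor\varepsilon/(C\gamma)\rfloor$. Both heights are $\Theta(\varepsilon/\gamma)$.

*Remarks and Extensions.* The threshold in Theorem 3 cannot be lowered. For $\gamma<1-e^{-\varepsilon}$, Theorem 4 with $p=1$ recovers a unanimous value with a number of users independent of $N$. A pure-private curator needs $\Omega(\log N)$ samples for this, by group privacy.

Theorem 5 also applies to a fixed data set and its empirical quantiles. If the protocol uses $n_0$ users and $100n_0^2$ are available, the dealer assigns its roles to users chosen at random. Their inputs are within $0.01$ in total variation of independent draws from the empirical distribution. Corollary 1 is unchanged apart from $C$.

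## 6 Previous and Related Work

The model comes from [18,8]. Grining et al. [13] analyze the protocol of [8]. Their own protocol lets the working users exchange masks during aggregation, whereas our keys are fixed before the failures. Vithana et al. [20] optimize correlated Gaussian noise for one-round mean estimation with dropouts and collusion. All of these works concern sums.

That a referee can decode every sufficient subset of the messages is familiar from ad hoc private simultaneous messages [4]. Cheu et al. [9] and Sun et al. [19] study how manipulated or selectively dropped messages damage the accuracy of locally private protocols. In our setting the actual failures are random, and selective dropping serves only to attack privacy.

For a trusted curator, Bun et al. [7] proved that interior points need $\Omega(\log^*N)$ samples. Cohen et al. [10], improving Kaplan et al. [15], achieved $\tilde O(\log^*N)$, which Fact 2 transfers to one round without failures. For quantiles in the local model, see [1].

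Several of our tools have earlier sources:

- Comparing two experiments one pivotal coordinate at a time, as in Lemma 1, is a percolation technique [17].
- The embedding in Theorem 1 is from [7]. Lemma 3 builds on the prefix recursion of [7] and the path embedding of [15].
- Theorem 3 uses the table much as [5] uses probabilistic representations. Its first step is a form of the known implication from privacy to statistical stability [6].
- The Disclosure Protocol combines bitwise randomized response [11] with thresholding [16]. Isolating a frequent item by hashing is also standard [3].

## 7 Conclusions

We determined the failure rate at which one-round private aggregation of the median and the minimum becomes impossible, and we found the exact rate for frequent values. The obstacle comes from the aggregator's ability to ignore messages, so neither a trusted setup nor stronger cryptography removes it.

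Three questions remain. The first is the constant in Corollary 1, together with its dependence on $\varepsilon$ when $\varepsilon$ is large. The second is whether Theorem 5 survives collusion between users and the aggregator. The third is whether these rates can be reached with keys and messages of size polynomial in $n$ and $\log N$.

## Appendix

### A Proof of Theorem 3

We may assume $n\delta\le1$. Write $\pi=\mathrm{Out}(Q)$.

**Estimating $\pi$.** Let $M=\max(n,\lceil\lambda^2n^2/\eta^2\rceil)$. For $z\in X^M$, let $u_z$ be the law of $F_W(x)$, where $x$ consists of $n$ entries of $z$ drawn without replacement. If $z\sim Q^M$, then $\mathbb Eu_z=\pi$. By amplification through subsampling [2], drawing from $u_z$ is private with parameters $\lambda_1=\lambda n/M$ and $\delta_1=\delta n/M$.

Let $u,v$ be these laws for two vectors that differ in one position. Where $u\ge v$, put $w=\min(u,(1+\lambda_1)v)$. Then
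$$(\sqrt u-\sqrt v)^2\le2(u-w)+\lambda_1^2v/2 ,$$
and privacy gives $\sum(u-w)\le\delta_1$. Adding the symmetric case yields $\|\sqrt u-\sqrt v\|_2^2\le4\delta_1+\lambda_1^2$.

Apply the Efron–Stein inequality to each coordinate of $\sqrt{u_z}$. For independent $z,z'\sim Q^M$ we get
$$\mathbb E\|\sqrt{u_z}-\sqrt{u_{z'}}\|_2^2\le M(4\delta_1+\lambda_1^2)\le4n\delta+\eta^2 .$$
Since $\|u-v\|_1\le2\|\sqrt u-\sqrt v\|_2$ for any two laws, Jensen's inequality gives
$$\mathbb E\|u_z-\pi\|_1\le4\sqrt{n\delta}+2\eta. \tag{1}$$

**Clipping.** Let $\nu$ be the law of a uniformly chosen entry of the table on one fixed constant input vector. It does not depend on $Q$. Lemma 1 with $p=1$ gives $\pi(E)\le2^n\nu(E)+n\delta$ for every $E$.

For a law $u$, let $\bar u(y)$ be the point of $[\eta\nu(y),\,2^n\nu(y)]$ nearest to $u(y)$. Then
$$\|\bar\pi-\pi\|_1\le\eta+n\delta. \tag{2}$$

**The algorithm.** Put $D=\ln(2^n/\eta)$ and $r=4\lceil D/\varepsilon'\rceil$. Take $r$ independent samples $z_1,\dots,z_r$, each of size $M$. For each $y$, sort $\bar u_{z_1}(y),\dots,\bar u_{z_r}(y)$, and let $f(y)$ be the geometric mean of the middle $r/2$ numbers. Output $y$ with probability $f(y)/\|f\|_1$.

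**Privacy.** If $\nu(y)=0$, then $f(y)=0$. Otherwise, changing one data point changes one of the $r$ logarithms by at most $D$. All order statistics move in the same direction, by at most $D$ in total. So $\ln f(y)$ changes by at most $2D/r$. After normalization, the privacy loss is at most $4D/r\le\varepsilon'$.

**Accuracy.** At least $r/4$ of the sorted numbers lie weakly on each side of $f(y)$, and clipping is a contraction. Hence
$$|f(y)-\bar\pi(y)|\le\frac4r\sum_j|u_{z_j}(y)-\pi(y)| .$$
By (1) and (2), $\mathbb E\|f-\pi\|_1\le9\eta+17\sqrt{n\delta}$. Finally, $d_{TV}(f/\|f\|_1,\pi)\le\|f-\pi\|_1$. ∎

### B Proof of Lemma 2

If nobody holds $\theta$, the number of ones received for it is at most $\sum_iu^0_{i\theta}$. So $\theta$ is either barred or below the threshold.

By Hoeffding's inequality, each value is barred with probability at most $\beta=e^{-2\xi^2m}$. Suppose $v_i$ changes from $\theta$ to $\theta'$. The parts of the view belonging to different values are independent, and only those of $\theta$ and $\theta'$ are affected.

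Modify the view by declaring these two values unbarred. Under either input, this changes the view with probability at most $2\beta$. In the modified view, the two affected bits of reporter $i$ are independent of everything else, including the other reporters' keys. Their likelihood ratio is at most $q_1(1-q_0)/(q_0(1-q_1))=e^\varepsilon$. Undoing the modification costs $2(1+e^\varepsilon)\beta$. If one of the two values is $\bot$, only one bit is affected and the same bound holds.

For item 1, the number of ones received for $\theta$ is $\mathrm{Bin}(m,(1-\gamma')q(\theta))$. It is below $\tau m$ with probability at most $\beta$, and $\theta$ is barred with probability at most $\beta$.

For item 2, every output equals some $v_i$. Condition on $v_i=\theta$, where $q(\theta)\le\tau-\xi$. For $\theta$ to be output, the other reporters' bits for it must sum to at least $\tau m-1$. This exceeds their mean by at least $\xi m/2$, which has probability at most $e^{-\xi^2m/2}$. Sum over $i$. ∎

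### C Proof of Lemma 3

**The list.** Put $N_0=N$, $d_j=\lceil\log_2N_j\rceil$ and $N_{j+1}=d_j+1$. By induction, $N_j\le\log^{(j)}N+5$. View $[N_j]$ as a set of $d_j$-bit strings.

The strings that share their first $t$ bits with $z$ form a *dyadic interval* $I_t(z)=[l,r)$, whose *ends* are $l$ and $r$. The *split point* of $z<z'$ is the left end of $I_{t+1}(z')$, where $t=\mathrm{lcp}(z,z')$. A number $\theta$ *separates* $z$ and $z'$ if $\min(z,z')<\theta\le\max(z,z')$.

Given $Z$, let $Z_0=Z$ and
$$Z_{j+1}=\{\mathrm{lcp}(z,z'):z,z'\in Z_j,\ z\ne z'\}.$$
Set $\Lambda_L=[N_L]$. For $j=L-1,\dots,0$, let $\Lambda_j$ consist of those of the following numbers that lie in $[N_j]$:

- the members of $Z_j$;
- the split points of pairs from $Z_j$;
- the ends of $I_t(z)$, for $z\in Z_j$ and $t\in\Lambda_{j+1}$.

Define $\Lambda(Z)=\Lambda_0$. This map is monotone. A binary trie with at most $s$ leaves has fewer than $s$ branching nodes. So $|Z_j|\le s$, and each level has fewer than $s$ split points. Thus $|\Lambda_j|\le2s+2s|\Lambda_{j+1}|$, which proves item 1.

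**A recursion depending only on $\mu$.** Put $w=1/(400L)$ and $\sigma=4000L$. Write $Z=Z'\cup Z''$, where $Z'$ and $Z''$ are independent Poisson samples of intensity $\sigma\mu$. If $\mu$ has an atom of mass at least $w$, take it as $\theta^*$; it lies in $Z$ except with probability $e^{-20}$. From now on assume there is no such atom.

We construct deterministic maps $f_j:\operatorname{supp}\mu\to[N_j]$ and random sets $R_0\supseteq R_1\supseteq\cdots$ determined by $Z'$. Start with $f_0$ the identity and $R_0=\operatorname{supp}\mu$. Define the deterministic sets
$$G_j=\{u:\Pr[u\in R_j]\ge0.99\}.$$
A dyadic interval $I$ is *heavy at level $j$* if $\mu(G_j\cap f_j^{-1}(I))\ge w$. We maintain the invariant that no singleton is heavy, which holds at level $0$.

Stop at level $j$ if $j=L$ or if two disjoint dyadic intervals are heavy. Otherwise the heavy intervals are nested, so some string $y_j$ lies in all of them. Put
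$$f_{j+1}(u)=\mathrm{lcp}(f_j(u),y_j),$$
$$R_{j+1}=\{u\in R_j:\ f_{j+1}(z)>f_{j+1}(u)\text{ for some }z\in Z'\cap R_j\}.$$
Each level set of $\mathrm{lcp}(\cdot,y_j)$ is either $\{y_j\}$ or a dyadic interval avoiding $y_j$, so it is not heavy. Hence
$$\mu\big(G_j\cap f_{j+1}^{-1}(t)\big)<w\quad\text{for every }t. \tag{3}$$
Since $G_{j+1}\subseteq G_j$, the invariant is preserved. Let $J$ be the stopping level, which depends only on $\mu$.

**Claim 1.** *If $u\in Z\cap R_j$, then $f_j(u)\in Z_j$.*

This is clear for $j=0$. Let $u\in Z\cap R_{j+1}$, and take $z\in Z'\cap R_j$ with $f_{j+1}(z)>f_{j+1}(u)$. By induction, $f_j(u)$ and $f_j(z)$ lie in $Z_j$. The second follows $y_j$ for longer than the first, so they are distinct and their common prefix has length $f_{j+1}(u)$.

**Claim 2.** *Fix $u,v\in\operatorname{supp}\mu$ and a number $\theta_J$ separating $f_J(u)$ and $f_J(v)$. There is a deterministic $\theta_0$ separating $u$ and $v$ such that $\theta_0\in\Lambda_0$ whenever $u,v\in R_J$ and $\theta_J\in\Lambda_J$.*

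We descend from level $j+1$ to level $j$. After exchanging names if necessary, $f_{j+1}(u)<\theta_{j+1}\le f_{j+1}(v)$. The interval $I=I_{\theta_{j+1}}(y_j)$ contains $f_j(v)$ but not $f_j(u)$. One of its ends therefore separates them. Call that end $\theta_j$; it lies in $[N_j]$.

If $v\in R_{j+1}$, some $z\in Z'\cap R_j$ has $f_{j+1}(z)>\theta_{j+1}$. Then $I=I_{\theta_{j+1}}(f_j(z))$, and $f_j(z)\in Z_j$ by Claim 1. So $\theta_{j+1}\in\Lambda_{j+1}$ implies $\theta_j\in\Lambda_j$, which proves the claim.

In both cases below, $\theta^*$ is the point $\theta_0$ from Claim 2. It is interior for $\mu$.

**Case $J<L$.** Let $I$ and $I'$ be disjoint heavy intervals. All pairs from $I\times I'$ have the same split point $\theta_J$, and it separates them. Put $A=G_J\cap f_J^{-1}(I)$ and $A'=G_J\cap f_J^{-1}(I')$. Fix $u\in A$ and $v\in A'$.

We have $\mathbb E\,\mu(A\setminus R_J)\le0.01\mu(A)$. By Markov's inequality, $\mu(A\cap R_J)\ge w/2$ except with probability $0.02$. In that event, the independent sample $Z''$ misses $A\cap R_J$ with probability at most $e^{-\sigma w/2}=e^{-5}<0.01$. The same holds for $A'$.

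If both sets are hit, then $\theta_J\in\Lambda_J$ by Claim 1. Also $u,v\in R_J$ except with probability $0.02$. Claim 2 gives $\Pr[\theta^*\in\Lambda(Z)]\ge0.92$.

**Case $J=L$.** We first show that $G_L$ is large. To find $R_{j+1}$, inspect the level sets of $f_{j+1}$ within $R_j$ in decreasing order, until one contains a point of $Z'$ or none remain. The uninspected part is exactly $R_{j+1}$. By induction, given all earlier inspections, $Z'$ is still a Poisson sample of intensity $\sigma\mu$ on $R_j$.

The inspected sets that miss $Z'$ therefore have total mass above $t$ with probability at most $e^{-\sigma t}$. Their expected mass is at most $1/\sigma$. The one set that is hit meets $G_j$ in mass below $w$, by (3). Thus
$$\mathbb E\,\mu\big(G_j\cap(R_j\setminus R_{j+1})\big)\le w+1/\sigma. \tag{4}$$

For $u\in\operatorname{supp}\mu\setminus G_L$, let $i$ be the last index with $u\in G_i$. Then
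$$\sum_{j\le i}\Pr[u\in R_j\setminus R_{j+1}]=\Pr[u\notin R_{i+1}]>0.01,$$
and $u\in G_j$ for every $j$ in this sum. Weighting by $\mu(u)$, summing over $u$ and using (4) gives
$$0.01\,(1-\mu(G_L))\le L(w+1/\sigma)=0.00275 .$$

So $\mu(G_L)>0.7>w$. No singleton is heavy at level $L$, so there are $u,v\in G_L$ with $f_L(u)<f_L(v)$. Take $\theta_L=f_L(v)$, which always lies in $\Lambda_L=[N_L]$. Both $u$ and $v$ lie in $R_L$ with probability at least $0.98$, and Claim 2 completes the proof. ∎
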